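# Intertemporal Price Discrimination with Two Shopping Frequencies: Long Cycles and Intractability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm commits to a sequence of prices, drawn from a list of $m$, for a stationary stream of strategic customers who wait at most $S$ periods. Besbes and Lobel (2015) showed that if customers shop every period, some optimal policy is a cycle of length at most $2S$ and can be found in polynomial time. We show that these results depend on all customers shopping at the same frequency. Fix any two distinct frequencies, such as daily and every other day. For all sufficiently large $S$ and all $m\ge3$, the worst-case length of a shortest optimal cycle is $\binom{S+m}{m}^{\Theta(1)}$, with constants that depend on the frequencies. This is exponential in $S$ when $m=S$, and it is not bounded by any function of $S$ alone. Deciding whether dynamic pricing can beat the best static price is PSPACE-complete, even with polynomially bounded integer data. The gain from very long cycles is nonetheless small. When the ratio between prices is bounded, the problem has a polynomial-time approximation scheme, but no fully polynomial one unless P = NP.

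*Keywords:* intertemporal pricing; strategic customers; shopping frequency; cyclic policies; computational complexity

## 1. Introduction

Retailers that publish promotion calendars use time to separate their customers. Those who need a product now pay the regular price, and those who can wait pay less. Customers also differ in how often they shop. Some pass the store daily, while others come every second day or once a week, so a one-day sale reaches all of the first group and only part of the others. Does this second source of heterogeneity change the firm's problem in any essential way?

Without it, the problem is well understood. In the model of Besbes and Lobel (2015), each customer considers a window of consecutive periods and buys at the lowest price in it, provided that price does not exceed her valuation. For any joint distribution of valuations and patience, a cycle of length at most twice the maximum willingness to wait $S$ is optimal. With $m$ prices, such a cycle can be computed in time $O(mS^2)$.

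In the present paper, we make one change to that model: a customer visits the store once every $d$ periods, where the *shopping interval* $d$ belongs to a fixed set $K$. We retain the single product, the stationary deterministic arrivals, the constant valuations, and the absence of discounting and waiting costs.

**Main Contributions.** If $K$ has one element, the results of Besbes and Lobel carry over. For every finite $K$ with at least two elements, we establish the following.

(1) For $S$ large enough and $m\geq3$, the worst-case length of a shortest optimal cycle lies between two positive powers of $\binom{S+m}{m}$ (Theorem 1). In the instances behind the lower bound, dynamic pricing is profitable, but no cycle shorter than the bound improves on a static price.

(2) Deciding whether any policy earns more than the best static price is PSPACE-complete. This holds even if the data are integers written in unary and all prices are within a factor of two (Theorem 2).

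(3) When the ratio of the highest to the lowest price is bounded by a constant $\rho\ge2$, there is a polynomial-time approximation scheme. There is no fully polynomial one unless P = NP (Theorem 3).

The constants in Theorem 1 are poor, but the $2S$ bound already fails at ordinary sizes. We give an instance with three prices, daily and alternate-day shoppers, and a maximum wait of 28 days, in which every optimal cycle lasts 133 days.

The mechanism is as follows. With daily shoppers only, the deepest sale clears the market, so the firm can forget everything that preceded it. With alternate-day shoppers, a sale on an odd day leaves the even-day shoppers in place. If deep sales alternate between odd and even days, the market is never cleared. We show that the dates and depths of the smaller sales can then carry information from one deep sale to the next, and that revenue maximization can force this information to evolve like the tape of a computer.

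**Related Literature.** Cyclic pricing under stationary demand goes back to Conlisk et al. (1984). Our starting point is Besbes and Lobel (2015), from whom we take the notion of an effective price and the picture of nested sales. Liu and Cooper (2015) and Lobel (2020) obtain tractability results for customers who buy at the first acceptable price. Baek et al. (2025) do so when demand depends monotonically on the best recent promotion. Su (2010) studies frequent and occasional shoppers in a different model, with stockpiling and rational expectations.

The closest work on the limits of short cycles is Araman and Fayad (2021), who let valuations change over time. They observe that the lowest price then ceases to be a regeneration point, and they prove an upper bound of order $m^S$ on cycle length in a framework general enough to include ours. They give an example with Markovian valuations whose optimal cycle has length $m-1$, and they argue informally that exponential complexity is unavoidable. Our lower bounds are exponential and hold with constant valuations. Cohen et al. (2020) prove NP-hardness of finite-horizon pricing for general demand functions with memory. In our model, each customer responds to a single number, the lowest price she sees.

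PSPACE-hardness of periodic optimization originates with Orlin (1981). Klaška et al. (2023) and Fotakis et al. (2026) give recent examples in scheduling. We use three standard devices: simulating a machine by tilings of a strip (see Chlebus 1986), coding symbols by integers with distinct sums (see Bose and Chowla 1962), and perturbing an equal-revenue distribution. The new step is to enforce a tiling using only the spacing of sales, as seen at two shopping frequencies.

**Proofs.** All proofs are in the appendix.

## 2. Model

A monopolist commits to a policy $\mathbf p=(p_t)_{t\ge1}$ with values in a finite set $\mathcal D=\{\pi_0<\dots<\pi_{m-1}\}$ of positive prices. We call $\pi_{m-1}$ the *regular price*. A policy is *cyclic* if it is periodic, and its *length* is its least period. It is *static* if its length is one.

Fix a finite set $K$ of positive integers, and let $S\geq1$ be the maximum willingness to wait. A *segment* is a pair $(d,w)$ with $d\in K$, $w\ge0$ an integer, and $dw\le S$. In each period, a mass $\gamma_{d,w}\ge0$ of customers of this segment arrives. A fraction $\bar F_{d,w}(p)$ of them value the product at $p$ or more.

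A customer arriving in period $t$ can buy in periods $t,t+d,\dots,t+wd$. She therefore faces the *effective price*
$$e_{t,d,w}(\mathbf p)=\min_{0\le u\le w}p_{t+ud},$$
and she buys one unit at this price if her valuation is at least as high. Writing $r_{d,w}(p)=\gamma_{d,w}\,p\,\bar F_{d,w}(p)$, the firm maximizes
$$R(\mathbf p)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{(d,w)}r_{d,w}\big(e_{t,d,w}(\mathbf p)\big).$$

A policy is *profitable* if it earns strictly more than every static policy. In computational statements, $K$ is fixed and the input consists of $\mathcal D$ and the full table of values $r_{d,w}(p)$, all rational.

**Discussion of the Assumptions.** The case $K=\{1\}$ is the model of Besbes and Lobel (2015) with a finite price set. As in that paper, the valuation distributions are unrestricted. Our lower bounds concern the worst case over these distributions and make no claim about typical demand.

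Every segment arrives at the same rate in every period, so no calendar is built into demand. In particular, the reflection principle of Besbes and Lobel remains valid. Reversing a cycle maps each segment's sets of visits onto one another, and so preserves revenue. The part of their argument that fails is the decomposition of a policy at periods in which the market clears.

## 3. The Length of Optimal Cycles

### 3.1. Upper Bounds

Theorems 1 and 2 of Besbes and Lobel (2015) state that, for $K=\{1\}$ and finite $\mathcal D$, an optimal cyclic policy of length at most $2S$ exists and can be computed in time $O(mS^2)$. Infrequent shopping does not by itself disturb this.

**Proposition 1.** *If $|K|=1$, an optimal cyclic policy of length at most $2S$ exists and can be computed in polynomial time.*

For general $K$, let $\kappa$ be the least common multiple of its elements, and put
$$B(S,m)=\binom{S+m}{m}.$$

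**Proposition 2.** *Every instance has an optimal cyclic policy of length at most $B(S,m)^{\kappa}$. One can be computed in time polynomial in $B(S,m)^\kappa$ and the input size.*

The reason is that the firm need not remember the last $S$ prices. It needs only their running minima along each residue class modulo $\kappa$, and these form $\kappa$ monotone sequences.

### 3.2. Gaps Between Sales

It is useful to describe a policy by the spacing of its sales. For a *level* $i\in\{0,\dots,m-2\}$, let $A_i=\{t:p_t\le\pi_i\}$.

**Definition 1.** For $t\in A_i$ and a positive integer $d$, the *$d$-gap at level $i$* starting at $t$ runs from $t$ to the next element of $A_i$ congruent to $t$ modulo $d$. Its length, possibly infinite, is denoted by $g_{t,d,i}$.

A suitable market can reward or penalize any gap length up to $S$.

**Lemma 1 (Gap Revenues).** *Let $\mathcal D=\{m,\dots,2m-1\}$. Let the score $\Phi_t(\mathbf p)$ be an integer linear combination of the indicators*
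$$\mathbf 1\{e_{t,d,w}>\pi_i\},\qquad \mathbf 1\{t\in A_i\},\qquad \mathbf 1\{t\in A_i,\ g_{t,d,i}=g\},$$
*where $d\in K$, $dw\le S$, and $g\le S$. Suppose the coefficients do not depend on $t$ and their absolute values sum to at most a positive integer $Z$. Then there are an instance and a constant $R_0$ such that, for every policy,*
$$R(\mathbf p)=R_0+\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Phi_t(\mathbf p).$$
*The numbers $R_0$ and $r_{d,w}(p)$ are positive integers. Their values, and the time needed to compute them, are polynomial in $S$, $m$, and $Z$.*

The number of gaps of a given length is a second difference, with respect to patience, of the number of customers who miss a sale. Negative coefficients are accommodated by adding a large constant to every revenue curve.

**Proposition 3.** *Let $K=\{1,2\}$ and let $N\ge3$ be odd. There is an instance with three prices and $S=4N$ in which every optimal cyclic policy has length $N(3N-2)$.*

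The example in the introduction is the case $N=7$. Table 1 shows the case $N=5$.

**Table 1. An Optimal Cycle of Length 65 with $S=20$ (Read Row by Row)**

| Day | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Block 1 | 3 | · | · | · | · | 4 | · | 4 | · | 4 | · | 4 | · |
| Block 2 | 3 | · | 4 | · | · | · | · | 4 | · | 4 | · | 4 | · |
| Block 3 | 3 | · | 4 | · | 4 | · | · | · | · | 4 | · | 4 | · |
| Block 4 | 3 | · | 4 | · | 4 | · | 4 | · | · | · | · | 4 | · |
| Block 5 | 3 | · | 4 | · | 4 | · | 4 | · | 4 | · | · | · | · |

*Note.* A dot stands for the regular price, 5.

Each block contains one long stretch without a sale. Daily shoppers determine the length of this stretch, but revenue from them does not depend on its position. Revenue from alternate-day shoppers depends on the distance from the start of one stretch to the end of the next. This forces the stretch to drift from block to block.

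### 3.3. A Matching Lower Bound

Let $L_K(S,m)$ be the largest length of a shortest optimal cycle, over all instances with maximum willingness to wait $S$ and at most $m$ prices. Our first main result shows that Proposition 2 is tight up to the constant in the exponent.

**Theorem 1.** *Suppose $|K|\ge2$. There are constants $\eta>0$ and $S_0$, depending only on $K$, such that the following holds for all $S\ge S_0$ and $m\ge3$. Some instance with maximum willingness to wait $S$ and at most $m$ prices has a profitable policy, but no profitable cyclic policy of length less than $B(S,m)^\eta$. Consequently,*
$$\binom{S+m}{m}^{\eta}\le L_K(S,m)\le\binom{S+m}{m}^{\kappa}.$$

For a fixed number of prices, the worst-case length grows like $S^{\Theta(m)}$. For $m=S$, it is $2^{\Theta(S)}$. For a fixed $S\ge S_0$, it grows like $m^{\Theta(S)}$, so patience alone places no limit on the length of the cycle.

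## 4. Nested Sales as Memory: A Geometric Construction

In Table 1, a block stores one number, the position of its long gap. To store more, we nest $n$ long gaps inside one another, at increasing price levels. The position of the $j$th gap records a symbol $x_j$. The depth of the two sales that bound it records a number $\theta_j$. The next definition describes the constraints that gap lengths can impose on such data.

**Definition 2.** A *strip system* consists of positive integers $n$ and $q$, a finite alphabet $\Sigma$ with a subset of marked symbols, a relation $V\subseteq\Sigma\times\Sigma$, and relations $H_{j,s}$ for $1\le j\le n$ and $1\le s\le q$. These are interpreted as follows.

- A *column* assigns to each row $j\in\{1,\dots,n\}$ a symbol $x_j\in\Sigma$ and a threshold $\theta_j\in\{1,\dots,q\}$, with $(x_{j-1},x_j)\in V$ for $j\ge2$. We set $x_0=*$, a dummy symbol. The column is *marked* if $x_n$ is marked.
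- The *view* of a column at $(j,s)$ is $(j,x_j)$ if $\theta_j\le s$, and $(j-1,x_{j-1})$ otherwise. The relation $H_{j,s}$ is a set of ordered pairs of views of this form. In particular, $H_{j,q}$ involves only views of row $j$.
- A *run* is a finite or infinite sequence of columns in which, for every $(j,s)$, the views of each column and its successor form a pair in $H_{j,s}$.

For $q=1$, a run is an ordinary tiling of a strip of height $n$. Larger values of $q$ let us use additional prices without increasing $S$.

**Proposition 4 (Simulation).** *Suppose $|K|\ge2$. There is a constant $C_K\geq 1$ such that, for every strip system and every $S\ge C_K\,n|\Sigma|^{16}$, there is an instance with $m=nq+2$ and $\mathcal D=\{m,\dots,2m-1\}$ that has the following properties.*

*(i) If the system has an infinite run of period $k$ with a marked column, then some cyclic policy earns at least $1/(3kS)$ more per period than the best static policy.*

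*(ii) If some policy is profitable, then some run has two marked columns. If the policy is cyclic of length $L$, these columns can be taken at most $L$ apart.*

*The values $r_{d,w}(p)$ are integers. Their values, and the time needed to compute them, are polynomial in $S$ and $m$.*

The difficult part is (ii). The firm may choose any price sequence, and a gap length reveals only the difference between two dates. It does not show where the gap lies within a block, or which way time runs. We choose the permitted lengths so that they fit together in only one way, up to a reversal of time.

Theorem 1 follows by applying Proposition 4 to a counter.

**Lemma 2 (Counter).** *For all positive integers $n$, $b$, and $q$, there is a strip system with parameters $n$ and $q$ and with $|\Sigma|=16b$ that has a periodic run with a marked column. In every run of this system, any two marked columns are at least $b\max\{b,q\}^{n-1}$ apart.*

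## 5. Computing Optimal Policies

Long cycles do not by themselves make a problem hard, since they may have short descriptions. However, a strip system can simulate any space-bounded computation.

**Theorem 2.** *Suppose $|K|\ge2$. Deciding whether a profitable policy exists is PSPACE-complete. This remains true if the prices and the values $r_{d,w}(p)$ are integers written in unary and $\pi_{m-1}\le2\pi_0$.*

Theorems 1 and 2 concern exact comparisons of revenue. The amount at stake in a very long cycle is necessarily small.

**Proposition 5.** *For every instance and every integer $L>S$, some cyclic policy of length at most $L$ earns at least a fraction $1-S/L$ of the optimal revenue.*

It remains to ask how quickly a good cycle can be found. Here an approximation scheme receives an instance and $\varepsilon>0$, and it lists a cycle that earns at least a fraction $1-\varepsilon$ of the optimal revenue.

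**Theorem 3.** *Suppose $|K|\ge2$, fix $\rho\ge2$, and consider instances with $\pi_{m-1}\le\rho\pi_0$. There is an approximation scheme that runs in polynomial time for each fixed $\varepsilon$. Unless P = NP, none runs in time polynomial in both the input size and $1/\varepsilon$.*

## 6. Conclusions

Short optimal cycles and efficient exact algorithms are compatible with arbitrary heterogeneity in valuations and patience. In the worst case, they do not survive any heterogeneity in shopping frequency. With two frequencies, the length of an optimal cycle can be a fixed power of the number of states in the natural dynamic program, and deciding whether to vary prices at all is PSPACE-complete.

Several questions remain open. We have not determined the best exponent in Theorem 1, or whether an approximation scheme exists for unbounded price ratios. Our instances use nearly flat revenue curves with small oscillations. It would be useful to know whether a shape restriction, such as concavity, restores short cycles.

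## Appendix. Proofs

We prove Proposition 2 first, since the proof of Proposition 1 uses it.

**Proof of Proposition 2.** Extend a policy arbitrarily to periods $t\le0$. Define the state in period $t$ by
$$\mu_u=\min\{p_{t-u'}:1\le u'\le u,\ u'\equiv u \pmod\kappa\},\qquad 1\le u\le S.$$
This vector is nonincreasing along each residue class modulo $\kappa$, so there are at most $B(S,m)^\kappa$ states.

If the price in period $t$ is $p$, the next state $\mu'$ has $\mu'_1=p$. For $u\geq 2$, it has $\mu'_u=\min\{p,\mu_{u-1}\}$ if $u\equiv1\pmod\kappa$, and $\mu'_u=\mu_{u-1}$ otherwise.

Record each customer's payment in the last period in which she could buy. This changes the total revenue over $T$ periods by $O(1)$. Since $d$ divides $\kappa$, the customers of segment $(d,w)$ recorded in period $t$ face the effective price $\min\{p,\mu_d,\mu_{2d},\dots,\mu_{wd}\}$.

Policies are therefore walks in a finite graph with rewards on its edges. The state depends only on the last $S$ prices, so repeating the prices along a closed walk earns the mean reward of that walk. Let $R^*$ be the largest mean reward of a simple cycle. Every walk decomposes into simple cycles and one simple path, so
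$$\text{every policy earns at most }TR^*+O(1)\text{ over the first }T\text{ periods.}\tag{1}$$
A simple cycle with mean $R^*$ is thus optimal. It can be found in time polynomial in the size of the weighted graph (Karp 1978). □

**Proof of Proposition 1.** Let $K=\{d\}$. If $S<d$, no customer can wait and a static price is optimal. Otherwise, each residue class modulo $d$ is a separate copy of the model with $K=\{1\}$ and maximum patience $\lfloor S/d\rfloor$. By (1), applied to each copy, no policy earns more than the optimal value of that model.

Take the optimal cycle of length at most $2\lfloor S/d\rfloor$ given by Besbes and Lobel (2015), and hold each of its prices for $d$ periods. The resulting policy attains that value and has length at most $2S$. □

**Proof of Lemma 1.** Fix $d$ and $i$. Put $E_0(t)=1$, and $E_\ell(t)=\mathbf 1\{e_{t,d,\ell-1}>\pi_i\}$ for $\ell\geq 1$. Then $\mathbf 1\{t\in A_i\}=1-E_1(t)$, and
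$$\mathbf 1\{t\in A_i,\ g_{t,d,i}>\ell d\}=E_\ell(t+d)-E_{\ell+1}(t).$$
Subtracting consecutive cases gives, for $1\le \ell\le S/d$,
$$\sum_{t\le T}\mathbf 1\{t\in A_i,\ g_{t,d,i}=\ell d\}=\sum_{t\le T}\big(E_{\ell-1}(t)-2E_\ell(t)+E_{\ell+1}(t)\big)+O(1).$$
Constants can be assigned to a segment with $w=0$. Hence there are functions $\varphi_{d,w}:\mathcal D\to\mathbb Z$ with $|\varphi_{d,w}|\le4Z$ such that
$$\sum_{t\le T}\Phi_t=\sum_{t\le T}\sum_{(d,w)}\varphi_{d,w}(e_{t,d,w})+O(1).$$

Let $C=16mZ$ and $r_{d,w}=C+\varphi_{d,w}$. For $p\le2m-2$ we have $C\ge4Z(2p+1)$, which is equivalent to $(C-4Z)/p\ge(C+4Z)/(p+1)$. Thus $r_{d,w}(p)/p$ is positive and nonincreasing on $\mathcal D$. We may therefore take it to be the mass of customers of segment $(d,w)$ with valuation at least $p$. The lemma follows, with $R_0$ equal to $C$ times the number of segments. □

**Proof of Proposition 3.** Let $P=3N-2$, which is odd. Apply Lemma 1 with $m=3$, letting $-\Phi_t$ count how many of the following conditions fail:

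- $e_{t,1,P-1}=\pi_0$;
- if $t\in A_0$, then $g_{t,1,0}=P$;
- if $t\in A_1$, then $g_{t,1,1}\in\{2,N\}$;
- if $t\in A_1$, then $g_{t,2,1}\in\{2,2N,4N\}$.

Consider a cyclic policy with no failures. The set $A_0$ divides time into blocks of length $P$. Since $P$ is odd and $3N>P$, each block has exactly one 1-gap of length $N$ at level 1. In block $k$, this gap starts at an offset $h_k\in\{0,2,\dots,2N-2\}$.

Consecutive elements of $A_1$ change parity exactly across these gaps. So the 2-gap starting at offset $h_k$ of block $k$ ends at offset $h_{k+1}+N$ of block $k+1$. Its length is $4N-2+h_{k+1}-h_k\geq 2N$, and all other 2-gaps at level 1 have length 2.

The last condition therefore holds if and only if $h_{k+1}-h_k\in\{2,\,2-2N\}$ for all $k$, that is, $h_{k+1}\equiv h_k+2\pmod{2N}$. Hence cyclic policies with no failures exist, and all have length $NP$. They earn $R_0$, which is optimal. Every other cyclic policy earns less. □

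**Proof of Proposition 4.** Choose $d<d'$ in $K$ and let $\nu=d'/\gcd(d,d')$. Then $\nu\ge2$, and $d\nu$ is the least common multiple of $d$ and $d'$. Steps 1–3 work with shopping intervals $1$ and $\nu$. Steps 4 and 5 return to $d$ and $d'$.

*Step 1: Permitted lengths.* A *tile* is either $*$ or a triple $(x,j,c)\in\Sigma\times\mathbb Z_3\times\mathbb Z_3$. We call $j$ its *class* and $c$ its *phase*. The following unordered pairs of tiles are *adjacent*:

- $*$ and any tile of class 1;
- $(x,j,c)$ and $(x',j+1,c)$, whenever $(x,x')\in V$.

Number the tiles $0,\dots,U$, where $U=9|\Sigma|$ and $*$ has number 0. Let $\Lambda=4U^4+1$. We identify the tile numbered $u$ with the integer
$$\nu\,(u+\Lambda u^2+\Lambda^2u^3+\Lambda^3u^4).$$
Thus $*=0$, and all other tiles are positive multiples of $\nu$.

Divide a sum of four tiles by $\nu$ and write it in base $\Lambda$. The digits are the first four power sums of the tiles' numbers. By Newton's identities,
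$$\text{a sum of four tiles determines them as a multiset.}\tag{2}$$
Padding with zeros gives the same conclusion for two or three tiles. In particular, the difference of two distinct tiles determines both.

Let $M$ be ten times the largest tile, and let $P=4nM+1$. Choose $C_K$ so that the hypothesis on $S$ implies $S\ge d\nu P$. For a view $z=(j,x)$ and a phase $c$, let $[z,c]$ be the tile $(x,j\bmod3,c)$ if $j\ge1$, and $0$ if $j=0$. We use three kinds of lengths.

- A *short* length is $M+u-v$, for adjacent tiles $u$ and $v$. It is a multiple of $\nu$ in $[0.9M,1.1M]$.
- A *long* length is $\lambda_j=P-2jM$, for $0\le j\le n$. It exceeds $P/2$ and is congruent to 1 modulo $\nu$.
- A *link* length, for views $z$ and $z'$ of rows $j$ and $j'$ and a phase $c$, is
$$\ell(z,z',c)=\nu P-(j+j')M+[z',c+1]-[z,c].$$
It is a multiple of $\nu$ in $(P,\nu P]$.

Among views at a given $(j,s)$, a link length determines $z$ and $z'$. Indeed, it determines the sum of their rows, because tiles are at most $M/10$. If that sum is zero, both views are $(0,*)$. Otherwise the two tiles are distinct, so their difference determines them. Each tile in turn determines its view, since only rows $j-1$ and $j$ are possible.

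We now define the permitted lengths $G_i$ of 1-gaps and $G_i'$ of $\nu$-gaps at level $i$. Let $G_0=\{P\}$ and $G'_0=\{\nu P\}$. For $i=(j-1)q+s$ with $1\le j\le n$ and $1\le s\le q$:

- $G_i$ consists of all short lengths, $\lambda_j$, and also $\lambda_{j-1}$ if $s<q$;
- $G'_i$ consists of all short lengths and all $\ell(z,z',c)$ with $(z,z')\in H_{j,s}$ and $c\in\mathbb Z_3$.

A link length $\ell(z,z',c)$ with $(z,z')\in H_{n,q}$ is *marked* if the symbol of $z$ is marked.

*Step 2: Encoding a run.* A *block* is a stretch of periods with offsets $0,\dots,P$. Consecutive blocks share an endpoint. Given a column and a phase $c$, put $\tau_j=[(j,x_j),c]$. The block *encodes* the column with phase $c$ if its prices are

- $\pi_0$ at offsets $0$ and $P$;
- $\pi_{(j-1)q+\theta_j}$ at offsets $jM+\tau_j$ and $P-jM+\tau_j$, for $1\le j\le n$;
- the regular price elsewhere.

Given a periodic run, encode its $k$th column with phase $k\bmod3$ in each of $\nu-1$ consecutive blocks. We check that all gaps have permitted lengths. This is clear at level 0.

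At level $(j-1)q+s$, a block has one long 1-gap. Its length is $\lambda_j$ or $\lambda_{j-1}$, according to the row of the column's view at $(j,s)$. All other 1-gaps are short, and hence are also $\nu$-gaps.

Since $P\equiv1\pmod\nu$, the $\nu$-gap starting at the left end of a long gap ends at the right end of the long gap $\nu-1$ blocks later. That block encodes the next column. So this $\nu$-gap has length $\ell(z,z',c)$, where $z$ and $z'$ are the views of the two columns, and this length is permitted.

*Step 3: Decoding.* We prove the following converse.

**Claim.** *Consider a finite price sequence that begins and ends with $\pi_0$. Suppose all 1-gaps and $\nu$-gaps contained in it have permitted lengths, so that $A_0$ divides it into blocks. Take a chain of at least three of these blocks, each starting $(\nu-1)P$ periods after the previous one. Then, possibly after reversing time, the chain encodes a run, with phases that increase by one from block to block.*

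(a) *Long gaps and links.* At every level, each block has exactly one long 1-gap. It has at least one because short lengths are multiples of $\nu$ and $P$ is not. It has at most one because long lengths exceed $P/2$.

Sales at that level up to the left end of the long gap are congruent modulo $\nu$ to the start of the block. The remaining ones are congruent to its end. As in Step 2, the $\nu$-gap from the left end of a long gap therefore ends at the right end of the long gap in the next block of the chain. We call this $\nu$-gap the *link* between the two blocks. It contains a long gap, so its length is not short and must be a link length.

(b) *Offsets.* Index the chain by $k=1,2,\dots$. At level $jq$, the long gap of block $k$ has length $\lambda_j$. Write its endpoints as the offsets $jM+h_{k,j}$ and $P-jM+h_{k,j}$, so that $h_{k,0}=0$. The link at this level has length $\nu P-2jM+h_{k+1,j}-h_{k,j}$. For $j\ge1$, it follows that
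$$h_{k+1,j}-h_{k,j}=y'-y,\tag{3}$$
where $y$ and $y'$ are tiles of class $j$, depending on $k$ and $j$, and the phase of $y'$ is one more than that of $y$.

The long gap at level $jq$ lies inside the long gap at level $(j-1)q$. The two remaining pieces have total length $2M$ and consist of short gaps, so together they contain exactly two short gaps. The left piece has length $M+a_{k,j}$, where $a_{k,j}=h_{k,j}-h_{k,j-1}$. If both short gaps are on the same side, then $a_{k,j}=\pm M$. Otherwise $a_{k,j}$ is a difference of adjacent tiles, and $|a_{k,j}|\le M/10$.

To exclude the first possibility, note that
$$a_{k+1,j}-a_{k,j}=(h_{k+1,j}-h_{k,j})-(h_{k+1,j-1}-h_{k,j-1}).\tag{4}$$
By (3), this has absolute value at most $M/5$. It is also nonzero. Indeed, the first bracket is a difference of distinct tiles of class $j$, while the second is zero or a difference of tiles of class $j-1$.

If some $a_{k,j}$ were $\pm M$, its difference from the value in a neighboring block would be zero or at least $0.9M$ in absolute value, a contradiction. So there is one short gap on each side. For the row $j$ under consideration, write $a_{k,j}=u_k-v_k$, with $u_k$ and $v_k$ adjacent tiles.

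(c) *The first row.* For $j=1$, Equations (3) and (4) give
$$u_{k+1}+v_k+y=v_{k+1}+u_k+y'.$$
By (2), $y\in\{u_k,v_{k+1}\}$ and $y'\in\{u_{k+1},v_k\}$. The tiles $y$ and $y'$ are not adjacent, which leaves two cases:

- $u_k=y$, $u_{k+1}=y'$, and $v_k=v_{k+1}$;
- $v_{k+1}=y$, $v_k=y'$, and $u_k=u_{k+1}$.

In each case, the repeated tile is adjacent to two tiles with different phases, so it is $0$. Thus $(h_{k,1},h_{k+1,1})$ equals $(y,y')$ or $(-y',-y)$. In particular, all the $h_{k,1}$ have the same sign.

Reversing time preserves the hypotheses of the claim. It reverses the order of the blocks and negates every $h_{k,j}$. We may therefore assume that the sign is positive. The $h_{k,1}$ are then tiles of class 1 whose phases increase by one with $k$.

(d) *The remaining rows.* Let $j\ge2$. Suppose that the numbers $\tau_k=h_{k,j-1}$ are tiles of class $j-1$ whose phases increase by one with $k$. Equations (3) and (4) give
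$$u_{k+1}+v_k+y+\tau_{k+1}=v_{k+1}+u_k+y'+\tau_k.$$
The tiles $y,y',\tau_k,\tau_{k+1}$ are distinct. By (2), $\{u_k,v_{k+1}\}=\{y,\tau_{k+1}\}$ and $\{u_{k+1},v_k\}=\{y',\tau_k\}$. Adjacent tiles have different classes, so $(u_k,v_k,u_{k+1},v_{k+1})$ equals
$$(y,\tau_k,y',\tau_{k+1})\qquad\text{or}\qquad(\tau_{k+1},y',\tau_k,y).$$

In the first case $u_k$ and $u_{k+1}$ both have class $j$, and in the second both have class $j-1$. The same case therefore holds for all $k$. The second case, applied to $k=1$ and $k=2$, would give $\tau_1=u_2=\tau_3$. This is impossible, since $\tau_1$ and $\tau_3$ have different phases.

Hence $v_k=\tau_k$, and $h_{k,j}=u_k$ is a tile of class $j$ adjacent to $\tau_k$. It has the same phase as $\tau_k$. The symbols of $\tau_k$ and $u_k$, in this order, form a pair in $V$. By induction, these conclusions hold in every row.

(e) *Thresholds.* A short gap cannot be split at a higher level, since all permitted lengths are at least $0.9M$. Within a block, $A_{jq}\setminus A_{(j-1)q}$ therefore consists of the two endpoints of the long gap at level $jq$.

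These endpoints have the same price. Otherwise, at the lower of their two levels, some 1-gap would have length strictly between $\lambda_j$ and $\lambda_{j-1}$. Their common price defines $\theta_j$, so each block of the chain encodes a column.

Finally, the link at level $(j-1)q+s$ has length $\ell(z,z',c)$, where $z$ and $z'$ are the views of the two columns. This length is permitted and determines the views. Hence $(z,z')\in H_{j,s}$, which proves the claim.

*Step 4: The instance and part (i).* Let $X_t$ count the following events, where (F2) and (F3) are counted once for each level $i$:

- (F1) $\pi_0<e_{t,d,P-1}<\pi_{m-1}$;
- (F2) $t\in A_i$ and $g_{t,d,i}\notin dG_i$;
- (F3) $t\in A_i$ and $g_{t,d',i}\notin dG'_i$.

Call $t$ a *fault* if $X_t\ge1$. Call $t$ a *bonus period* if $t\in A_{m-2}$ and $g_{t,d',m-2}$ is $d$ times a marked link length, and let $Y_t$ be the indicator of this event. Put $W=d(\nu-1)P$ and
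$$\Phi_t=Y_t-(4W+1)X_t.$$
All lengths involved are at most $d\nu P\le S$. So Lemma 1 applies with $Z=O(mS^2)$, and it defines our instance.

The static regular price has score zero. No static policy has a bonus period, since $d'<dP$. The best static revenue is therefore $R_0$.

For (i), place the sequence from Step 2 on the multiples of $d$, and charge the regular price in all other periods. The $d$-gaps and $d'$-gaps of this policy are the 1-gaps and $\nu$-gaps of that sequence, stretched by the factor $d$. A customer of segment $(d,P-1)$ either sees $\pi_0$ or sees only the regular price. So there are no faults.

The policy repeats after $3kW\le3kS$ periods and has a bonus period in each repetition. This proves (i).

*Step 5: Part (ii).* Suppose $R(\mathbf p)>R_0$. Then some interval $J$ without faults contains more than $4W$ bonus periods. Otherwise, for every $T$, with $f$ denoting the number of faults among the first $T$ periods,
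$$\sum_{t\le T}\Phi_t\le4W(f+1)+f-(4W+1)f=4W.$$
Some residue class modulo $W$ therefore contains five bonus periods of $J$. Let $t_1<\dots<t_5$ be five consecutive ones.

Since (F1) does not occur at $t_1$, the price $\pi_0$ is charged in some period $t_0\equiv t_1\pmod d$ with $t_1\le t_0<t_1+dP\le t_2$. Since (F2) does not occur in $J$, this price recurs every $dP$ periods, up to a period $t^*$ with $t_4<t^*\le t_5$.

The sequence $p_{t_0},p_{t_0+d},\dots,p_{t^*}$ satisfies the hypotheses of the claim. For 1-gaps, this follows from the absence of (F2). For $\nu$-gaps, note that every length in $dG'_i$ is a multiple of $d\nu$. By the absence of (F3), a $d'$-gap starting in this sequence ends in the same residue class modulo $d$. After rescaling by $d$, it is thus the $\nu$-gap starting at that point.

Regard each block as containing its start but not its end. The blocks containing $t_2$, $t_3$, and $t_4$ lie in one chain. Apply the claim to the chain from the first of them to the last.

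The $\nu$-gaps starting at $t_2$ and $t_3$ are not short, so they are the links from their blocks to the next blocks of the chain. Both have marked lengths. Whichever direction of time the claim selects, each of these links begins in a block that encodes a marked column. We obtain a run with two marked columns $(t_3-t_2)/W$ apart.

If $\mathbf p$ is cyclic of length $L$, then $t_2+WL$ is also a bonus period. Since $t_2$ and $t_3$ are consecutive in their residue class, $t_3-t_2\le WL$. □

**Proof of Lemma 2.** There are four *actions*: hold, even, odd, and reset. A symbol consists of a digit $\delta\in\{1,\dots,b\}$, the action of its own row, and a copy of the action of the next row. It is marked if its own action is reset.

The relation $V$ requires the copy to be correct. It also allows row $j\ge2$ an action other than hold only if row $j-1$ resets.

Consider two consecutive columns. Let $\alpha$ be the action of row $j$ in the first, and use primes for the second. The relation $H_{j,q}$ requires

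- $\delta'=\delta$ if $\alpha$ is hold;
- $\delta'\le\delta+1$ if $\alpha$ is even or odd;
- $(\delta,\delta')=(b,1)$ if $\alpha$ is reset.

For $s<q$, the relation $H_{1,s}$ allows everything. For $j\ge2$ and $s<q$, either possible view of the first column reveals $\alpha$. The two views also reveal whether $\theta_j\le s$ and whether $\theta'_j\le s$. We may therefore define $H_{j,s}$ by these rules:

- if $\alpha$ is reset, then $\theta'_j\le s<\theta_j$;
- otherwise, $\theta_j\le s<\theta'_j$ is allowed only if $\alpha$ is the parity of $s$.

Thus, for $j\ge2$, a reset takes $\theta_j$ from $q$ to 1. A hold cannot increase $\theta_j$, and an even or odd action increases it by at most one.

Put $c_1=b$, and $c_j=\max\{b,q\}$ for $j\ge2$. Strictly between two resets of row $j$, that row must take at least $c_j-1$ even or odd actions. For $j\ge2$, row $j-1$ resets in each of these columns, and in both columns where row $j$ resets. By induction, resets of row $j$ are at least $c_1\cdots c_j$ apart. The case $j=n$ is the stated bound.

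For a periodic run, use an odometer with values $v_j\in\{1,\dots,c_j\}$. Row $j$ holds unless all lower rows are at their maxima. In that case it resets to 1 if $v_j=c_j$, and otherwise it increases by one, with action equal to the parity of $v_j$. Setting $\delta_j=\min\{v_j,b\}$ and $\theta_j=\min\{v_j,q\}$ satisfies all the relations. The column in which every row is at its maximum is marked. □

**Proof of Theorem 1.** The upper bound is Proposition 2. For the lower bound, let $C_0=16^{16}C_K$ and $S_0=2^{17}C_0$. Put
$$n=\min\left\{\left\lfloor \frac{S}{2^{16}C_0}\right\rfloor,\ m-2\right\},\qquad b=\left\lfloor\left(\frac S{C_0n}\right)^{1/16}\right\rfloor,\qquad q=\left\lfloor\frac{m-2}n\right\rfloor.$$
Then $n,q\ge1$ and $b\ge2$. Moreover, $nq+2\le m$ and $S\ge C_Kn(16b)^{16}$.

Apply Proposition 4 to the system of Lemma 2, and write $\beta=\max\{b,q\}$. A profitable policy exists, and every profitable cyclic policy has length at least
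$$b\beta^{n-1}\ge\beta^{n/2}.$$
The inequality is clear for $n\ge2$. If $n=1$, then $m=3$, so $q=1$ and $\beta=b$.

Let $a=\min\{S,m\}$. Then $n\le a=O(n)$, where implied constants depend only on $K$. We also have $S/n\le C_0(2b)^{16}$ and $m/n\le6q$. Since $\beta\ge2$,
$$B(S,m)=\binom{S+m}{a}\le\left(\frac{3(S+m)}{a}\right)^a\le\left(\frac{3(S+m)}{n}\right)^a\le\beta^{O(n)}.$$
Hence $\beta^{n/2}\ge B(S,m)^\eta$ for some $\eta>0$ depending only on $K$. Every optimal policy for this instance is profitable, so the bound on $L_K(S,m)$ follows. □

**Proof of Theorem 2.** *Membership.* A profitable policy exists if and only if the graph in the proof of Proposition 2 has a closed walk of length at most $B(S,m)^\kappa$ whose mean reward exceeds the best static revenue. Such a walk can be guessed one edge at a time. We store only its first state, its current state, its length, and its total reward, all of which take polynomial space. Nondeterministic polynomial space equals PSPACE (Savitch 1970).

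*Hardness.* Fix a deterministic one-tape machine, and confine it to $n$ cells. Its configurations are words $\omega\in\Delta^n$ over a fixed alphabet $\Delta$. They evolve by a local rule
$$\omega'_j=f(\omega_{j-1},\omega_j,\omega_{j+1}),\qquad \omega_0=\omega_{n+1}=\#.$$
We may assume that the machine accepts by reaching one specified configuration $\omega^{\rm acc}$. Suppose we are given a set of initial configurations of the form $\Delta_1\times\dots\times\Delta_n$.

Define a strip system with $q=1$. A symbol holds the content of a cell, copies of the contents of its two neighbors, and a flag. It is marked if the flag is on. The relation $V$ requires neighboring rows to have the same flag and correct copies of each other's contents. For two consecutive columns, $H_{j,1}$ requires the following:

- the outer copies in rows 1 and $n$ equal $\#$;
- if the first flag is on, the first content belongs to $\Delta_j$;
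- if the second flag is off, the second content is $f$ applied to the three contents held in the first symbol;
- if the second flag is on, the first content equals $\omega^{\rm acc}_j$.

In any run, the columns from one marked column up to, but excluding, the next form an accepting computation from one of the initial configurations. Conversely, repeating an accepting computation gives a periodic run with a marked column. By Proposition 4, the resulting instance has a profitable policy if and only if some initial configuration leads to acceptance.

The alphabet is fixed, so we may take $S=O(n)$ and $m=n+2$. The data are integers bounded by a polynomial in $n$, and $\pi_{m-1}<2\pi_0$. To conclude, take a polynomial-space machine for a PSPACE-complete language. Let the sets $\Delta_j$ be the singletons that describe its initial configuration on the given input. □

**Proof of Proposition 5.** Take an optimal cyclic policy, with revenue $R^*$. By averaging, the customers arriving in some $L-S$ consecutive periods pay at least $(L-S)R^*$ in total. All their visits fall within $L$ consecutive periods. Repeating the prices of those $L$ periods earns at least $(L-S)R^*$ per repetition, since all other payments are nonnegative. □

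**Proof of Theorem 3.** Group the prices according to the intervals $[\pi_0(1+\varepsilon)^k,\pi_0(1+\varepsilon)^{k+1})$. Replace each price by the lowest element of $\mathcal D$ in its group. This map is nondecreasing, so effective prices are rounded in the same way. No sale is lost, and each payment falls by a factor of at most $1+\varepsilon$.

There remain $m'=O(1+\varepsilon^{-1}\log\rho)$ prices. Since $B(S,m')\le(S+1)^{m'}$, Proposition 2 finds an optimal cycle over these prices in polynomial time for fixed $\varepsilon$. This cycle earns at least a fraction $1/(1+\varepsilon)\ge1-\varepsilon$ of the optimal revenue.

For the second statement, apply the construction in the proof of Theorem 2 to a polynomial-time verifier for satisfiability. The sets $\Delta_j$ fix the formula and allow both values in each cell that holds a bit of the truth assignment.

If the formula is unsatisfiable, no policy earns more than $R_0$. If it is satisfiable, there is a run with a marked column and polynomially bounded period $k$. By Proposition 4(i), the optimal revenue is then at least $R_0+1/(3kS)$.

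The numbers $R_0$, $k$, and $S$ have known polynomial bounds. We can therefore choose $\varepsilon<1/(3kSR_0+1)$ with $1/\varepsilon$ polynomially bounded. For this $\varepsilon$, an approximation scheme returns a cycle earning more than $R_0$ exactly when the formula is satisfiable. The revenue of a listed cycle can be evaluated in polynomial time, so a fully polynomial scheme would give P = NP. □
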